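# Log-mean linear models of bounded order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parsimonious log-mean linear model for $p$ binary variables is obtained by setting to zero all interactions of order greater than $k$. This paper asks how much dependence such a model can carry. We show that, whatever the values of the remaining interactions, the number of successes has variance at most $2k^2p$ and a sub-Gaussian upper tail. Moreover, for fixed $k$, every sum of the variables with bounded weights obeys a central limit theorem on the scale $\sqrt p$. No assumption of sparsity, summability, sign or symmetry is needed. It follows that these models, unlike log-linear models of the same order, cannot describe a common factor acting on many variables.

## 1 Introduction

The distribution of $p$ binary variables has $2^p-1$ free parameters, and the usual way to reduce this number is to expand the distribution in interactions and discard those of high order. What is lost depends on the expansion. A log-linear model with two-way interactions can make all the variables almost identical. Truncating the expansion of Bahadur (1961), on the other hand, severely restricts the correlations; see Declerck et al. (1998).

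Roverato et al. (2013) introduced the log-mean linear interactions, which expand the logarithms of the joint success probabilities. They showed that zero interactions encode marginal independence, and that any set of zero constraints on interactions of order two or more defines a non-empty curved exponential family. Such constraints were later used to obtain parsimony by Roverato (2015). It is therefore natural to ask which patterns of dependence remain available when all log-mean linear interactions of order greater than $k$ vanish. To our knowledge this question has not been considered. The difficulty is that the parameter space is defined only implicitly, by the positivity of $2^p$ alternating sums.

In this paper we show that this positivity alone forces sums of the variables to behave much as they do under independence. The variance of the number of successes grows at most linearly in $p$, its upper tail is sub-Gaussian, and its fluctuations are asymptotically normal. The results hold uniformly over the whole parameter space. The closest earlier results, reviewed in § 2.2, require conditions on the size or sign of the interactions.

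## 2 Preliminaries

### 2.1 Log-mean linear interactions

Let $X=(X_v)_{v\in V}$ be a vector of binary variables, with $V=\{1,\dots,p\}$. We identify $X$ with the random set $\{v: X_v=1\}$. The mean parameter has entries $\mu_D=\mathrm{pr}(D\subseteq X)$ and determines the distribution of $X$ (Drton and Richardson, 2008). We write $\mu_v$ and $\mu_{uv}$ for sets with one and two elements. If $\mu_D>0$, the log-mean linear interaction of $D$ is
$$
\gamma_D=\sum_{F\subseteq D}(-1)^{|D\setminus F|}\log\mu_F,\qquad\text{so that}\qquad \log\mu_D=\sum_{F\subseteq D}\gamma_F. \tag{1}
$$
A term of $\log\mu_D$ that depends on $D$ only through $D\cap A$ contributes only to the interactions of subsets of $A$. The dependence ratio of Ekholm et al. (1995) is $\tau_D=\mu_D/\prod_{v\in D}\mu_v$. We use this formula for every $D$, so that $\tau_D=1$ when $|D|\le1$.

For a vector of weights $w$ we put $S_w=\sum_v w_vX_v$, and $S=\sum_vX_v$ is the number of successes. The binary entropy is $h(x)=-x\log x-(1-x)\log(1-x)$. A *thinning* of $X$ at rates $(r_v)$ is the random set obtained by keeping each $v\in X$ with probability $r_v$, independently.

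### 2.2 Earlier results on weak dependence

If all interactions of order three or more vanish, then $\mu_D=\prod_{v\in D}\mu_v\prod_{\{u,v\}\subseteq D}\tau_{uv}$. In the theory of point processes this relation is known as the Kirkwood closure. Ambartzumian and Sukiasian (1991), Kuna et al. (2007) and Frommer (2025) gave sufficient conditions for such a process to exist. In particular, Kuna et al. (2007, § 3) obtain existence and bounds on cumulants when the sums $\sum_u\mu_u|\tau_{uv}-1|$ are uniformly small and a stability condition holds. They also treat three-way terms of finite range, and non-negative two-way interactions.

Féray (2018, § 5.2) shows that if the quantities $\exp(\gamma_D)-1$ decay at suitable rates, then so do the joint cumulants, which leads to central limit theorems. Asymptotic normality also follows when the generating function of $S$ has a suitable zero-free region (Lebowitz et al., 2016; Michelen and Sahasrabudhe, 2019; Dinh et al., 2021). Below we assume neither decay of the non-zero interactions nor a zero-free region.

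## 3 Models of bounded order

It is useful to allow zero cell probabilities.

**Definition 1.** A binary vector $X$ has *order at most $k$*, where $k\ge1$, if $\gamma_D=0$ for every $D$ with $|D|>k$ and $\mu_D>0$.

The strictly positive distributions of order at most $k$ form a log-mean linear model in the sense of Roverato et al. (2013). For $k=1$ this is mutual independence. For larger $k$, the interactions of orders $2,\dots,k$ can take any real values, provided that the main effects are sufficiently negative. Indeed, as the main effects tend to $-\infty$, the cell probability $\sum_{F\supseteq D}(-1)^{|F\setminus D|}\mu_F$ is dominated by its first term.

A simple example is given by $X_v=\prod_{A\ni v}Z_A$, where the $Z_A$ are independent binary variables indexed by the sets with $|A|\le k$. This includes independent blocks of $k$ identical variables. Concentration of $S$ in this example follows from Gavinsky et al. (2015). In general no such representation exists, since it excludes negative correlations.

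Our first result bounds the variance; see Appendix A for a proof.

**Theorem 1.** *If $X$ has order at most $k$ and $w\in[0,1]^V$, then*
$$
\operatorname{var}(S_w)\le\sum_v w_v^2\mu_v(1-\mu_v)+2(k-1)^2\sum_v w_vh(\mu_v)\le 2k^2\sum_v w_vh(\mu_v).
$$

The proof considers the mean of $-\log\mu_C$ when $C$ is a thinning of $X$ at rate $q$. This mean is a polynomial in $q$ of degree at most $k$, and an entropy inequality bounds it on $[0,1]$. Markov's inequality for polynomials then bounds its quadratic coefficient, which controls the covariances. Averaging to one variable and applying Markov's inequality is the polynomial method of Nisan and Szegedy (1994).

Theorem 1 has the following immediate consequence.

**Corollary 1.** *If $X$ has order at most $k$ and $\mu_v=m\in(0,1)$ for every $v$, then the average of the pairwise correlations is at most*
$$
\frac{2h(m)}{m(1-m)}\,\frac{(k-1)^2}{p-1}.
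$$

Independent blocks of $k$ identical fair coins have average correlation $(k-1)/(p-1)$, so the dependence on $p$ cannot be improved. For $k=2$ the best constant can be found directly; see Appendix A for a proof.

**Proposition 1.** *If $X$ has order at most two and $\mu_V>0$, then $\operatorname{var}(S)\le2\sum_v\mu_v(1-\mu_v)$. Equality holds for independent pairs of identical variables.*

The argument used for Theorem 1 also controls large deviations; see Appendix A for a proof.

**Theorem 2.** *Let $X$ have order at most $k$, let $w\in[0,1]^V$, and suppose that $n=\sum_vw_v>0$. Then, for all $\theta,t\ge0$,*
$$
\log E\,e^{\theta(S_w-ES_w)}\le2k^2n\theta^2,\qquad \mathrm{pr}(S_w-ES_w\ge t)\le\exp\{-t^2/(8k^2n)\}.
$$

## 4 Bounded order and asymptotic normality

We first give a probabilistic meaning to Definition 1. Put $B=\{0,\dots,k\}$. Let $\mathcal J^+$ and $\mathcal J^-$ be the families of sets $J\subseteq B$ for which $|B\setminus J|$ is even and odd, respectively. Take independent copies $X^J$ of $X$, one for each $J\subseteq B$. For a labelling $\ell:V\to B$, define two binary vectors by
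$$
U^{\pm}_v=\prod_{J\in\mathcal J^\pm:\ \ell(v)\in J}X^J_v\qquad(v\in V). \tag{2}
$$
The following characterization is proved in Appendix A.

**Proposition 2.** *Suppose that $\mu_V>0$. Then $X$ has order at most $k$ if and only if $U^+$ and $U^-$ have the same distribution for every labelling $\ell$.*

For $k=1$ this says that any two complementary subvectors are independent. For general $k$ it resembles the identities between forms in independent copies that characterize the normal distribution (Marcinkiewicz, 1939; Kagan et al., 1973), and it has a similar consequence. We write $d_2$ for the quadratic Wasserstein distance. Convergence in $d_2$ is equivalent to convergence in distribution together with convergence of second moments (Villani, 2009, Theorem 6.9). Our main result is as follows; see Appendix B for a proof.

**Theorem 3.** *Fix $k$. For each $p$, let $X$ be a vector of $p$ binary variables of order at most $k$ with $\mu_V>0$, and let $w\in[-1,1]^V$. Put $Y_p=(S_w-ES_w)/\sqrt p$ and $\sigma_p^2=\operatorname{var}(Y_p)$. Then*
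$$
d_2\{Y_p,\,N(0,\sigma_p^2)\}\to0\qquad(p\to\infty).
$$
*In particular, if $\liminf\sigma_p>0$, then $Y_p/\sigma_p$ converges in distribution to $N(0,1)$.*

The distributions and weights for different $p$ are unrelated, so the convergence is uniform over the model.

Theorem 3 has no counterpart for the two other expansions mentioned in § 1. The distribution $\mathrm{pr}(X=x)\propto\exp\{\beta(|x|-p/2)^2\}$ is log-linear of order two, and $\operatorname{var}(S)\to p^2/4$ as $\beta\to\infty$. The distribution $\mathrm{pr}(X=x)=2^{-p-1}\{1+(2|x|-p)^2/p\}$ has a Bahadur expansion of order two. Here the variance is linear in $p$, but $(2S-p)/\sqrt p$ has limiting density $(1+z^2)\phi(z)/2$, where $\phi$ is the standard normal density.

One might suspect that positivity forces the summability conditions of § 2.2 to hold. It does not. Appendix C gives strictly positive distributions of order three, with margins bounded away from zero and one, for which $\sum_u\mu_u|\tau_{uv}-1|$ grows like $\sqrt p$ for some $v$.

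## 5 Application

Marginal models are often motivated by unobserved common causes. For example, Roverato et al. (2013, § 5), following Ekholm et al. (2000), consider a latent binary factor that is necessary for a symptom to occur. Suppose that such a factor is present with probability $a\in(0,1)$, that it is necessary for each of $p$ symptoms, and that the symptoms are independent given the factor. Then (1) gives $\gamma_D=(-1)^{|D|+1}\log a$ whenever $|D|\ge2$, so interactions of all orders appear.

One could still hope to approximate this distribution by dropping the high-order interactions and adjusting the others. The next result shows that this is impossible for large $p$; see Appendix A for a proof.

**Corollary 2.** *Let $Q$ be a mixture of two distributions of mutually independent binary variables, with weights $a\le1/2$ and $1-a$. Suppose that the means of $S/p$ in the two classes differ by $d>0$. Then every distribution of order at most $k$ is at total variation distance at least $a-25k^2/(d^2p)$ from $Q$.*

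Thus, for fixed $a$ and $d$, an adequate approximation needs interactions whose order is at least a constant times $\sqrt p$. The bounds also give a check that can be made before fitting. For example, twelve items with equal margins and average correlation $0.1$ have $\operatorname{var}(S)$ equal to $2.1$ times its binomial value. By Proposition 1, no strictly positive distribution of order two has these moments.

## 6 Discussion

Setting the high-order log-mean linear interactions to zero is a substantive assumption of weak dependence. It allows dense association graphs and strong association within small groups, but it excludes any factor with an effect of constant size on the proportion of successes. In return, it justifies normal approximations for weighted scores with variance of order $p$, without any knowledge of the parameters.

Some quantitative questions remain open. We have shown that the supremum of $\operatorname{var}(S)/p$ over all $p$ and all distributions of order at most $k$ lies between $k/4$ and $2k^2$, but we have not determined its growth in $k$. Theorem 2 concerns only the upper tail, and Theorem 3 gives no rate. We also do not know how fast $k$ may grow in Theorem 3. The conclusion fails for $k=\lfloor\sqrt p\rfloor$, as is seen by taking one block of $k$ identical fair coins together with $p-k$ independent ones.

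# Appendices

## A Proofs of technical results

We use Markov's inequality in the following form (Cheney, 1966, Ch. 3). If a polynomial $g$ of degree at most $d$ satisfies $0\le g\le G$ on $[0,1]$, then
$$
|g'(q)|\le d^2G\qquad(0\le q\le1). \tag{3}
$$
We also use the inequality $x\log(x/y)\ge x-y$, with the convention $0\log 0=0$.

**Lemma 1.** *Let $P$ be a distribution of order at most $k$, with parameters $\mu$ and $\gamma$. Let $Q$ be absolutely continuous with respect to $P$, with mean parameter $\nu$ and Kullback–Leibler divergence $\Delta=\mathrm{KL}(Q\,\|\,P)$. For $w\in[0,1]^V$ put*
$$
g(q)=-\sum_{D\ne\emptyset:\ \mu_D>0}\gamma_D\,\nu_D\,q^{|D|-1}\prod_{v\in D}w_v,
$$
$$
\alpha=-\sum_vw_v\nu_v\log\nu_v,\qquad\beta=-\sum_vw_v(1-\nu_v)\log(1-\nu_v).
$$
*Then $g$ has degree at most $k-1$, and*
$$
0\le g(q)\le\Delta/q+\alpha+q\beta\qquad(0<q\le1). \tag{4}
$$

*Proof.* The bound on the degree follows from Definition 1. Draw $X$ from $Q$ and let $C$ be a thinning of $X$ at rates $qw_v$. Then $\mu_C>0$ almost surely, and $\mathrm{pr}(D\subseteq C)=\nu_D\prod_{v\in D}(qw_v)$. Hence (1) gives $qg(q)=E(-\log\mu_C)\ge0$.

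The conditional distribution $Q_D$ of $X$ given $C=D$ is supported on the event $\{X\supseteq D\}$, which has $P$-probability $\mu_D$. Therefore $\mathrm{KL}(Q_D\,\|\,P)\ge-\log\mu_D$. Averaging over $C$ gives
$$
qg(q)\le E\{\mathrm{KL}(Q_C\,\|\,P)\}=\Delta+I(X;C),
$$
where $I$ denotes mutual information. The entropy of $C$ is at most the sum of the entropies of its entries, and these entries are independent given $X$. Thus
$$
I(X;C)\le\sum_v\{h(qw_v\nu_v)-\nu_vh(qw_v)\}.
$$
For $r,x\in[0,1]$, the expansion $-(1-x)\log(1-x)=x-\sum_{j\ge2}x^j/\{j(j-1)\}$ yields
$$
h(rx)-xh(r)=-rx\log x+\sum_{j\ge2}\frac{r^j(x-x^j)}{j(j-1)}\le-rx\log x-r^2(1-x)\log(1-x).
$$
Since $w_v^2\le w_v$, we obtain $I(X;C)\le q\alpha+q^2\beta$. $\square$

### Proof of Theorem 1

Take $Q=P$ in Lemma 1. Then $0\le g\le\sum_vw_vh(\mu_v)$ on $[0,1]$. If $\mu_{uv}>0$, then
$$
\mu_{uv}\gamma_{uv}=\mu_{uv}\log\frac{\mu_{uv}}{\mu_u\mu_v}\ge\operatorname{cov}(X_u,X_v),
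$$
and if $\mu_{uv}=0$ the covariance is non-positive. By (3),
$$
\sum_{u<v}w_uw_v\operatorname{cov}(X_u,X_v)\le-g'(0)\le(k-1)^2\sum_vw_vh(\mu_v).
$$
This gives the first inequality. The second follows from $x(1-x)\le h(x)$ and $1+2(k-1)^2\le2k^2$. $\square$

### Proof of Proposition 1

Fix $v$ and let $A=\{u\ne v:\tau_{uv}>1\}$. By (1),
$$
1\ge\frac{\mu_{A\cup\{v\}}}{\mu_A}=\mu_v\prod_{u\in A}\tau_{uv}\ge\mu_v\Big\{1+\sum_{u\ne v}(\tau_{uv}-1)_+\Big\}.
$$
The bound on the product is the counterpart of the sufficient condition in Theorem 5.1 of Kuna et al. (2007). Now $\operatorname{cov}(X_u,X_v)\le\frac12(\mu_u^2+\mu_v^2)(\tau_{uv}-1)_+$. The sum of the covariances over ordered pairs of distinct indices is therefore at most
$$
\sum_v\mu_v^2\sum_{u\ne v}(\tau_{uv}-1)_+\le\sum_v\mu_v(1-\mu_v).
$$
Adding the variances gives the inequality. The case of equality is immediate. $\square$

### Proof of Theorem 2

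Let $P$ be the distribution of $X$, let $Q$ be as in Lemma 1, and put $\delta=\sum_vw_v(\nu_v-\mu_v)\le n$. We claim that
$$
\Delta\ge\delta^2/(8k^2n)\qquad\text{if }\delta>0. \tag{5}
$$
We may assume that $\Delta\le n/(8k^2)$, since otherwise (5) follows from $\delta\le n$.

Let $G$ be the maximum of $g$ on $[0,1]$. On the interval $[1/(2k^2),1]$, inequality (4) gives $g\le n/4+n\log2\le n$. Every point of $[0,1]$ is within $1/(2k^2)$ of this interval, so (3) gives $G\le n+G/2$. Hence $G\le2n$ and $|g'|\le2(k-1)^2n$.

Moreover, $g(0)=-\sum_vw_v\nu_v\log\mu_v\ge\alpha+\delta$. Using (4) again, with $\beta\le n$, we find
$$
\delta\le\Delta/q+q\beta+2(k-1)^2nq\le\Delta/q+2k^2nq\qquad(0<q\le1).
$$
The choice $q=\delta/(4k^2n)$ gives (5).

Now let $Q$ have density proportional to $e^{\theta S_w}$ with respect to $P$. Then $\log E\,e^{\theta(S_w-ES_w)}=\theta\delta-\Delta$. This is non-positive if $\delta\le0$, and at most $2k^2n\theta^2$ by (5) otherwise. The tail bound is the Chernoff bound with $\theta=t/(4k^2n)$. $\square$

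### Proof of Proposition 2

For $D\subseteq V$ put $D_J=\{v\in D:\ell(v)\in J\}$. The mean parameter of $U^\pm$ at $D$ is $\prod_{J\in\mathcal J^\pm}\mu_{D_J}$. By (1), the logarithm of the ratio of these two products is
$$
\sum_{F\subseteq D}\gamma_F\sum_{J:\ \ell(F)\subseteq J\subseteq B}(-1)^{|B\setminus J|}=\sum_{F\subseteq D:\ \ell(F)=B}\gamma_F. \tag{6}
$$
Every set $F$ in the last sum has more than $k$ elements, so (6) vanishes if $X$ has order at most $k$.

Conversely, suppose that (6) always vanishes. For $|D|>k$, choose $\ell$ with $\ell(D)=B$. Induction on $|D|$ then gives $\gamma_D=0$. $\square$

### Proof of Corollary 2

Let $P$ have order at most $k$. One of the two class means of $S/p$, say $m$, is at distance at least $d/2$ from the mean of $S/p$ under $P$. Let $A$ be the event $|S/p-m|\le d/4$. Chebyshev's inequality within that class gives $Q(A)\ge a-2/(d^2p)$. Chebyshev's inequality and Theorem 1 give $P(A)\le32(\log2)k^2/(d^2p)$. Since $2+32\log2<25$, the result follows. $\square$

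## B Proof of the central limit theorem

Lemmas 2–4 show that a thinning at rate $p^{-1/2}$ reveals almost nothing about any given bounded function of $X$. Lemma 5 uses this fact to separate the contributions of the copies in (2). In Lemmas 4 and 5, the terms $O(\cdot)$ and $o(1)$ refer to $p\to\infty$ and are uniform once the stated constants are fixed. Products of vectors are taken entrywise.

**Lemma 2.** *Having order at most $k$ is preserved by each of the following operations:*

*(i) replacing some entries by the constant one;*

*(ii) conditioning on $A\subseteq X$, where $\mu_A>0$;*

*(iii) multiplying by an independent vector of order at most $k$.*

*Proof.* In (i), the interactions involving a replaced entry vanish and the others are unchanged. In (ii), the new mean parameter is $\mu_{A\cup D}/\mu_A$. When this is positive, the new interaction of a non-empty set $D$ is zero if $D$ meets $A$, and is $\sum_{F\subseteq A}\gamma_{D\cup F}$ otherwise. In (iii), the mean parameters multiply, so the interactions add. $\square$

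**Lemma 3.** *If $X$ has order at most $k$, then for every real function $f$,*
$$
\sum_v\frac{\operatorname{cov}\{f(X),X_v\}^2}{\mu_v+1/p}\le4k^2\log(ep)\,\{1+\log(p^2+p)\}\operatorname{var}f(X).
$$

*Proof.* Write $c_v$ for the covariance, $r_v=\mu_v+1/p$ and $L=4k^2\log(ep)\operatorname{var}f(X)$. The function $x\log(e/x)$ is increasing on $[0,1]$ and is at least $h(x)$, so $h(\mu_v)\le r_v\log(ep)$.

Split any set $A\subseteq V$ according to the sign of $c_v$. Applying the Cauchy–Schwarz inequality and Theorem 1 to each part gives
$$
\Big(\sum_{v\in A}|c_v|\Big)^2\le L\sum_{v\in A}r_v.
$$
Order the variables so that $|c_v|/r_v$ is non-increasing, and put $R_j=r_1+\dots+r_j$. Then $|c_j|/r_j\le\sum_{v\le j}|c_v|/R_j$, so $c_j^2/r_j\le Lr_j/R_j$. Finally, $\sum_jr_j/R_j\le1+\log(R_p/r_1)\le1+\log(p^2+p)$. $\square$

The next proof reveals the successes gradually, as in the negative-fields localization of Chen and Eldan (2022).

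**Lemma 4.** *Fix $k$ and $T$. Let $X$ have order at most $k$, let $C$ be a thinning of $X$ at rates at most $T/\sqrt p$, and let $f$ take values in $[0,1]$. Then $\operatorname{var}E\{f(X)\mid C\}=o(1)$.*

*Proof.* Further thinning cannot increase this variance, so we may assume that all the rates equal $q_0=T/\sqrt p\le1/2$. Let $P$ be the distribution of $X$. Fix $M\ge2k$ and let $\Omega$ be the event $|S-ES|\le M\sqrt p$. By Theorem 1, its complement has probability at most $2k^2/M^2\le1/2$.

The variance in question equals
$$
\min_aE\{f(X)-a\}^2-\min_\varphi E\{f(X)-\varphi(C)\}^2,
$$
where $a$ and $\varphi$ take values in $[0,1]$. It therefore changes by at most $4k^2/M^2$ when $P$ is replaced by $\tilde P=P(\cdot\mid\Omega)$. Since $M$ can be taken arbitrarily large, it suffices to prove the assertion under $\tilde P$ for fixed $M$.

For $0<q\le q_0$ define
$$
a_D=\sum_{x\supseteq D}\tilde P(x)\,q^{|D|}(1-q)^{|x|-|D|},
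$$
and define $b_D$ in the same way with an extra factor $f(x)$. We consider only sets with $a_D>0$, a condition that does not depend on $q$. Put $f_D=b_D/a_D$ and $\Phi(q)=\sum_Da_Df_D^2$. The required variance is $\Phi(q_0)-\Phi(0+)$.

Differentiation gives $qa_D'=|D|a_D-\sum_{v\notin D}a_{D\cup\{v\}}$, and likewise for $b_D$. Hence
$$
q\Phi'(q)=\sum_Dq(2f_Db_D'-f_D^2a_D')=\sum_D\sum_{v\notin D}a_{D\cup\{v\}}(f_{D\cup\{v\}}-f_D)^2. \tag{7}
$$

Fix $D$ and let $P_D=P(\cdot\mid D\subseteq X)$. Let $Q_D$ be the distribution of $X$ under $\tilde P$ given that its thinning at rate $q$ equals $D$. Its density $\rho$ with respect to $P_D$ is proportional to $1_\Omega(1-q)^S$. The values of $(1-q)^S$ on $\Omega$ are within a bounded factor of each other, so $\max\rho=O\{1/P_D(\Omega)\}$.

Write $m_v=P_D(X_v=1)$, $\nu_v=Q_D(X_v=1)$ and $c_v=\operatorname{cov}_{Q_D}(f,X_v)$. For $v\notin D$ with $\nu_v>0$,
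$$
a_{D\cup\{v\}}=\frac{q}{1-q}\,a_D\nu_v,\qquad f_{D\cup\{v\}}-f_D=\frac{c_v}{\nu_v}. \tag{8}
$$
In particular $|c_v|\le\nu_v$. We claim that
$$
\frac{c_v^2}{\nu_v}\le\frac1p+3\,\frac{c_v^2+(\nu_v-m_v)^2}{m_v+1/p}. \tag{9}
$$
If $\nu_v\le1/p$, the left side is at most $1/p$. If $\nu_v>1/p$ and $\nu_v\ge m_v/2$, then $m_v+1/p\le3\nu_v$. If $1/p<\nu_v<m_v/2$, the left side is at most $m_v/2$, while $(\nu_v-m_v)^2/(m_v+1/p)\ge m_v/6$. This proves (9).

Under $P_D$, the quantities $c_v$ and $\nu_v-m_v$ are the covariances of $X_v$ with $\rho(f-f_D)$ and with $\rho$, respectively. Both functions have second moment at most $\max\rho$. By Lemma 2, we may apply Lemma 3 to $P_D$. Together with (7)–(9), this gives
$$
\Phi'(q)=O(\log^2p)\sum_D\frac{a_D}{P_D(\Omega)}.
$$
From the definition of $a_D$,
$$
a_D\le2\mu_DP_D(\Omega)\Big(\frac q{1-q}\Big)^{|D|}(1-q)^{ES-M\sqrt p},
$$
where expectations are under $P$. Also $\sum_D\mu_D\{q/(1-q)\}^{|D|}=E(1-q)^{-S}$. Consequently
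$$
\sum_D\frac{a_D}{P_D(\Omega)}\le2(1-q)^{-M\sqrt p}\,E(1-q)^{-(S-ES)}=O(1)
$$
by Theorem 2. Thus $\Phi(q_0)-\Phi(0+)=O(p^{-1/2}\log^2p)$. $\square$

For a binary vector $X$, write $K_X(\theta)=\log E\exp\{\sum_v\theta_v(X_v-EX_v)\}$.

**Lemma 5.** *Fix $k$, $T$ and $\varepsilon>0$. Let $X$ and $W$ be independent vectors of order at most $k$, and suppose that $\omega_v=EW_v\ge\varepsilon$ and $0\le\theta_v\le T/\sqrt p$ for every $v$. Then*
$$
K_{XW}(\theta)=K_X(\theta\omega)+\log E\exp\Big\{\sum_v\theta_vX_v(W_v-\omega_v)\Big\}+o(1). \tag{10}
$$

*Proof.* We have $\exp K_{XW}(\theta)=E\{A(X)G(X)\}$, where
$$
A(x)=\exp\Big\{\sum_v\theta_v\omega_v(x_v-EX_v)\Big\},\qquad G(x)=E\exp\Big\{\sum_v\theta_vx_v(W_v-\omega_v)\Big\}.
$$
Jensen's inequality and Theorem 2 give $EA(X)\ge1$, $E\{A(X)^2\}=O(1)$ and $1\le G(x)=O(1)$ for all $x$. By the Cauchy–Schwarz inequality, it is enough to show that $\operatorname{var}G(X)=o(1)$.

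Let $\tau$ denote the dependence ratios of $W$. Put $u_v=e^{\theta_v}-1$, and let $C$ be a thinning of $X$ at rates $u_v\omega_v/(1+u_v\omega_v)$, which are $O(p^{-1/2})$. Expanding the product gives
$$
E\prod_{v\in x}(1+u_vW_v)=\sum_{D\subseteq x}\tau_D\prod_{v\in D}u_v\omega_v=f(x)\prod_{v\in x}(1+u_v\omega_v),
$$
where $f(x)=E(\tau_C\mid X=x)$. Therefore
$$
G(x)=f(x)\exp\Big(\sum_vd_vx_v\Big),\qquad d_v=\log(1+u_v\omega_v)-\theta_v\omega_v\in[0,\theta_v^2/8]. \tag{11}
$$
In particular $0\le f\le G=O(1)$.

Apply the same calculation to the product of two independent copies of $W$, with $u_v/\omega_v$ in place of $u_v$. This vector has order at most $k$, margins $\omega_v^2$ and dependence ratios $\tau_D^2$, and the thinning rates are unchanged. Since $u_v/\omega_v=O(p^{-1/2})$, we obtain $E(\tau_C^2)=O(1)$. Lemma 4, applied to a constant multiple of $f$, now gives
$$
\operatorname{var}f(X)=\operatorname{cov}\{f(X),\tau_C\}=\operatorname{cov}[E\{f(X)\mid C\},\tau_C]=o(1).
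$$
The exponent in (11) is bounded, and has variance $O(1/p)$ by Theorem 1. Thus $G(X)$ is a product of two bounded variables whose variances tend to zero, and its variance also tends to zero. $\square$

### Proof of Theorem 3

We may assume that $k\ge2$. In Steps 1 and 2 we also assume that $w\in[0,1]^V$ and that $\mu_v\ge\varepsilon$ for all $v$, with $\varepsilon>0$ fixed.

Choose the labels $\ell(v)$ independently and uniformly from $B$, independently of the copies $X^J$. By Proposition 2, the pairs $(\ell,U^+)$ and $(\ell,U^-)$ have the same distribution. Each $j\in B$ belongs to exactly $N=2^{k-1}$ sets of each family $\mathcal J^\pm$, and the full set $B$ belongs to $\mathcal J^+$.

*Step 1. Every limit in distribution of $Y_p$ is a centred normal.* We use finite differences, as in the classical proof of the Darmois–Skitovich theorem (Kagan et al., 1973, Ch. 3).

On the index set $V\times B$ define $R_{v,j}=1\{\ell(v)=j\}$. Let $W^J_{v,j}=X^J_v$ if $j\in J$, and $W^J_{v,j}=1$ otherwise. The vector $R$ has order one, since its positive mean parameters equal $(k+1)^{-|D|}$. The logarithm of the mean parameter of $W^J$ at $D\subseteq V\times B$ is
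$$
\sum_{F\subseteq V:\ |F|\le k}\gamma_F\prod_{v\in F}1\{D\text{ meets }\{v\}\times J\}.
$$
The term indexed by $F$ depends only on $D\cap(F\times J)$, so $W^J$ has order at most $k(k+1)$. By Lemma 2, the same bound holds for any product of distinct vectors among $R$ and the $W^J$.

The vector $R\prod_{J\in\mathcal J^\pm}W^J$ has entries $R_{v,j}U^\pm_v$, so its distribution is the same for both signs. Fix $t\in[0,\infty)^B$ and evaluate the two functions $K$ at
$$
\theta_{v,j}=t_jw_v\mu_v^{1-N}/\sqrt p.
$$
Use Lemma 5, on the index set $V\times B$, to remove the factors $W^J$ with $J\ne B$ one at a time. Removing $W^J$ multiplies $\theta_{v,j}$ by $\mu_v$ for $j\in J$. The corresponding middle term of (10) depends on $t$ only through $(t_j)_{j\in J}$, because the other entries of $W^J$ are constant. We obtain
$$
K_{RW^B}\{(t_jw_v/\sqrt p)_{v,j}\}=K_R\{(t_jw_v\mu_v/\sqrt p)_{v,j}\}+\sum_{J\ne B}\psi_{p,J}\{(t_j)_{j\in J}\}+o(1) \tag{12}
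$$
for certain real functions $\psi_{p,J}$.

Let $\bar t$ and $s_t^2$ be the mean and variance of $t_j$ for $j$ uniform on $B$, and put
$$
\kappa(z)=\log\Big(\frac1{k+1}\sum_{j\in B}e^{zt_j}\Big)=\bar tz+\tfrac12s_t^2z^2+O(|z|^3).
$$
Averaging over the labels shows that the left side of (12) is
$$
\log E\exp\sum_v\Big\{X_v\,\kappa\Big(\frac{w_v}{\sqrt p}\Big)-\frac{\bar tw_v\mu_v}{\sqrt p}\Big\}=\log E\exp\Big(\bar tY_p+\frac{s_t^2}{2p}\sum_vw_v^2X_v\Big)+o(1).
$$
The second term in the last exponent is bounded, and its variance tends to zero by Theorem 1. Also $E\exp(2\bar tY_p)=O(1)$ by Theorem 2. Writing $\Lambda_p(s)=\log E\exp(sY_p)$, the left side of (12) is therefore
$$
\Lambda_p(\bar t)+\frac{s_t^2}{2p}\sum_vw_v^2\mu_v+o(1).
$$
Similarly, the term $K_R$ in (12) equals $s_t^2\sum_vw_v^2\mu_v^2/(2p)+o(1)$.

Fix $s\ge0$ and $d>0$, and take the alternating sum of (12) over the $2^{k+1}$ points $t\in\{s,s+(k+1)d\}^B$. This removes every function that omits some $t_j$. Since $k+1\ge3$, it also removes the quadratic polynomial $s_t^2$. What remains is
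$$
\sum_{i=0}^{k+1}(-1)^i\binom{k+1}{i}\Lambda_p(s+id)\to0. \tag{13}
$$

Suppose that $Y_p$ converges in distribution to $Y$ along a subsequence. Jensen's inequality and Theorem 2 give $0\le\Lambda_p(s)\le2k^2s^2$ for every $s\ge0$. By uniform integrability, $\Lambda_p(s)$ converges to $\Lambda(s)=\log Ee^{sY}$, which is continuous on $[0,\infty)$.

By (13), $\Lambda$ agrees on each grid $\{0,d,2d,\dots\}$ with a polynomial of degree at most $k$. Taking $d=1,\frac12,\frac14,\dots$ and using continuity shows that $\Lambda$ is a polynomial on $[0,\infty)$. The bounds $0\le\Lambda(s)\le2k^2s^2$ then force $\Lambda(s)=\sigma^2s^2/2$ for some $\sigma\ge0$. A moment generating function that is finite on an open interval determines the distribution, so $Y$ is $N(0,\sigma^2)$.

*Step 2. The variables $Y_p^2$ are uniformly integrable.* For $j\in B$ put
$$
Z_j^\pm=p^{-1/2}\sum_vR_{v,j}\,w_v\mu_v^{1-N}(U_v^\pm-\mu_v^N).
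$$
The vectors $Z^+$ and $Z^-$ have the same distribution. Order each family $\mathcal J^\pm$, with $B$ first in $\mathcal J^+$. Telescoping the products in (2) gives
$$
Z_j^\pm=\sum_{J\in\mathcal J^\pm:\ j\in J}\xi_{J,j},\qquad\xi_{J,j}=p^{-1/2}\sum_vc_{J,j,v}(X^J_v-\mu_v),
$$
where $c_{J,j,v}\in[0,\varepsilon^{1-N}]$ depends only on the labels and the earlier copies, and $c_{B,j,v}=R_{v,j}w_v$. By Theorem 1, the second moment of $\xi_{J,j}$ given the labels and the earlier copies is $O(1)$.

No member of $\mathcal J^-$ contains every $j$. Hence, if $\min_j|Z_j^-|>y$, there are two different sets $J$, each having $|\xi_{J,j}|>y/N$ for some $j$. Two successive applications of Chebyshev's inequality, one of them conditional, give
$$
\mathrm{pr}\big(\min_j|Z^-_j|>y\big)=O(y^{-4}).
$$

On the other side, compute $Y_p$ from the copy $X^B$. Given $X^B$, the variable $\xi_{B,j}$ has mean $Y_p/(k+1)$ and variance at most one. Thus $Z_j^+-Y_p/(k+1)$ has conditional second moment $O(1)$. For all $y$ larger than a constant depending on $k$ and $\varepsilon$, it follows that
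$$
\mathrm{pr}\big(\min_j|Z_j^+|>y\big)\ge\tfrac12\,\mathrm{pr}\{|Y_p|>2(k+1)y\}.
$$
Hence $\mathrm{pr}(|Y_p|>y)=O(y^{-4})$ uniformly in $p$, which gives uniform integrability.

By Steps 1 and 2, every subsequence of $Y_p$ has a further subsequence that converges in $d_2$ to some $N(0,\sigma^2)$, with $\sigma_p\to\sigma$. This proves the theorem under the additional assumptions.

*Step 3. Removal of the additional assumptions.* Let $w\in[0,1]^V$ and write $Y_p=Y_p'+Y_p''$, where $Y_p''$ collects the variables with $\mu_v<\varepsilon\le1/2$. Replacing these variables by the constant one shows, by Lemma 2, that the theorem holds for $Y_p'$. Theorem 1 gives $\operatorname{var}(Y_p'')\le2k^2h(\varepsilon)$. By the triangle inequality,
$$
\limsup_p\,d_2\{Y_p,N(0,\sigma_p^2)\}\le2\{2k^2h(\varepsilon)\}^{1/2},
$$
and the right side tends to zero with $\varepsilon$.

For weights of both signs, write $Y_p=Y_p^{(1)}-Y_p^{(2)}$, using the positive and negative parts of $w$. Pass to a subsequence along which this pair converges in distribution and its covariance matrix converges to some $\Sigma$. By the case already proved, every combination of the limiting pair with a non-negative coefficient vector $c$ is $N(0,c^{\mathrm T}\Sigma c)$. The moment generating function of the limiting pair thus agrees with that of $N(0,\Sigma)$ on the positive quadrant, so the two distributions coincide. Hence $Y_p$ converges along the subsequence to a centred normal variable, together with its second moment, and the proof is complete. $\square$

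## C An example without summability

Let $n=p-1$, let $Z$ be standard normal, and put
$$
T=\tfrac12\exp\{Z/(2\sqrt n)\},\qquad T_0=\tfrac12\exp\{-(Z-1)^2\}.
$$
The choice of $T$ is suggested by the known fact that log-normal intensities satisfy the Kirkwood closure; see Kerscher (2001). For $D\subseteq\{1,\dots,n\}$ define $\mu_D=E(T^{|D|})$ and $\mu_{D\cup\{p\}}=E(T_0T^{|D|})$.

Since $T$ can exceed one, we must check that this defines a distribution. By Möbius inversion, a cell $x$ with $s$ successes among the first $n$ variables is assigned the value
$$
E\{T_0^{x_p}(1-T_0)^{1-x_p}T^s(1-T)^{n-s}\}.
$$
The integrand is non-negative when $T\le1$. For large $n$, the event $|Z|\le1$ contributes at least a positive constant times $0.45^n$. The contribution of the event $T>1$ is at most $E(T^{2n})=(e^{1/2}/4)^n<0.42^n$ in absolute value. All the cell values are therefore positive for large $n$, and they sum to one.

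Evaluating the Gaussian integrals gives $\mu_p=e^{-1/3}/(2\sqrt3)$ and
$$
\log\mu_D=-|D|\log2+\frac{|D|^2}{8n},\qquad\log\frac{\mu_{D\cup\{p\}}}{\mu_p\,\mu_D}=\frac{|D|}{3\sqrt n}-\frac{|D|^2}{12n}.
$$
Both expressions are quadratic in $|D|$, so the distribution has order three. For $u\le n$ we have $\mu_u\to1/2$, and $\sum_{u\le n}\mu_u|\tau_{up}-1|$ is asymptotic to $\sqrt n/6$.
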